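\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,algorithm,float}
\usepackage[shortlabels]{enumitem}
\newfloat{procedure}{tbp}{lop}
\floatname{procedure}{Procedure}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\lb{{\rm lb}}
\def\ub{{\rm ub}}
\def\vol{{\rm vol}}
\def\conv{{\rm conv}}
\def\Span{{\rm span}}

\title{Certified unconstrained convex optimization with optimal affine-invariant complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Lan, Ouyang and Zhang \cite{CLOZ} extended bundle-level methods to unconstrained convex problems, but their extension loses the stopping rule based on the optimality gap. We present a level method whose only inputs are a starting point and a tolerance, and which stops with a lower bound valid on all of $\R^n$ after $\cO(n\log(n\bar\alpha)+n\log\log\kappa)$ oracle calls. Here $\bar\alpha$ is an affine invariant of the problem, finite exactly when the solution set is a nonempty compact set plus a subspace, and $\kappa$ measures the Euclidean conditioning. Bad conditioning therefore costs a double logarithm, where the classical cutting plane bound pays a logarithm. For black-box convex polynomials of degree $p$ with initial gap $\Delta$, we obtain a certified $\epsilon$-solution in $\cO(np+n\log(n\Delta/\epsilon))$ calls, whatever the coefficients. We also prove that deterministic methods need $\Omega(n\log(n\bar\alpha)+n\log\log\kappa/\log n)$ calls even without a certificate. The method is thus optimal up to a constant factor whenever $\log\kappa$ is polynomial in $n\bar\alpha$. Finally, no correct deterministic method stops on every convex function that has a minimizer.
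\end{abstract}

\section{Introduction}\label{secIntro}
We study the convex programming (CP) problem
\begin{equation}\label{prob}
f^*:=\inf_{x\in\R^n}f(x),
\end{equation}
where $f:\R^n\to\R$ is convex and is known only through an oracle that returns $f(x)$ and one subgradient $f'(x)$. A method receives a starting point $\bar x$ and a tolerance $\epsilon>0$. It should find an $\epsilon$-solution, i.e., a point $x$ with $f(x)\le f^*+\epsilon$, and then stop with a proof that it has done so.

Our bounds involve the following quantities, none of which is known to the method. Let
\begin{equation}\label{defS}
S:=\{v\in\R^n: f(\bar x+v)\le f(\bar x)+\epsilon,\ f(\bar x-v)\le f(\bar x)+\epsilon\},
\end{equation}
and let $|v|_S:=\inf\{\lambda>0:v\in\lambda S\}$ be the associated seminorm. Define
\begin{equation}\label{defalpha}
\alpha(u):=\max\{2,|u-\bar x|_S\},\qquad \bar\alpha:=\sup\{\alpha(u):f(u)\le f^*+\epsilon\},
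\end{equation}
with $\bar\alpha:=\infty$ if $f^*=-\infty$. These numbers do not change under invertible affine changes of variables. If $f(u)\le f(\bar x)+\epsilon$, then
\begin{equation}\label{reflect}
\alpha(u)\le\max\left\{2,\frac{f(2\bar x-u)-f(\bar x)}{\epsilon}\right\}
\end{equation}
(see Lemma~\ref{lemBasic}). So $\alpha(u)$ is controlled by the value of $f$ at one point, the reflection of $u$ through $\bar x$. Next, let $L$ be the linear span of all subgradients of $f$, let $r:=\dim L\le n$, and let $\kappa\ge4$ be any number with
\begin{equation}\label{defkappa}
\kappa^{-1}\|v\|\le|v|_S\le\kappa\|v\|,\qquad\forall v\in L.
\end{equation}
Such a number always exists. Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ has base $2$, and $\cO$, $\Omega$ hide absolute constants.

Our goal is to determine how many oracle calls are needed to solve \eqref{prob} and to certify the answer. We first recall what is known.

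\subsection{Cutting plane and bundle-level methods}
An oracle call at $z$ yields the affine minorant $h(z,x):=f(z)+\ip{f'(z)}{x-z}$. The calls made so far yield Kelley's model \cite{Kelley}
\begin{equation}\label{model}
m(x):=\max\{h(z,x): z\text{ has been queried}\}.
\end{equation}
On a compact feasible set, the minimum of $m$ is a finite lower bound on the optimal value. The bundle-level method \cite{LNN} and its accelerated versions \cite{Lan} stop when such a bound is within $\epsilon$ of the best value found.

At high accuracy the best bounds come from the center of gravity method \cite{Levin,Newman} and its efficient relatives \cite{Vaidya}. For an $M$-Lipschitz function on a ball of radius $D$, the center of gravity method needs
\begin{equation}\label{classical}
\cO\big(n\log(MD/\epsilon)\big)
\end{equation}
calls, which is optimal for this class when $\epsilon$ is small \cite{NY,BGP}. Cutting plane methods also produce accuracy certificates relative to the ball \cite{NOR}, and Gladin \cite{Gladin} recently made such certificates adapt to the dimension spanned by the gradients.

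The center of gravity method is affine invariant once a bounded domain is given. Problem \eqref{prob} comes with no domain, and a Euclidean ball can be a very poor substitute. For example, if $f(x)=\|A(x-x^*)\|_1$, then $MD/f(\bar x)$ can be as large as the condition number of $A$, and \eqref{classical} pays $n$ times its logarithm. On the other hand, \eqref{reflect} gives $\bar\alpha\le2+f(\bar x)/\epsilon$ for every $A$.

\subsection{Unconstrained problems and termination}
Chen, Lan, Ouyang and Zhang \cite{CLOZ} solve \eqref{prob} through a sequence of ball-constrained problems. They obtain the optimal dimension-free rates for H\"older smooth functions, but their lower bounds hold only on the current ball. They remark in \cite[Section 2]{CLOZ} that they know of no termination criterion based on the optimality gap when nothing is known about the distance to the solution set.

Later parameter-free methods work with other certificates, such as a small gradient \cite{LOZ} or the bundle-based certificates of \cite{JTZ}. The primal-dual gap in \cite{GW} becomes computable when a distance bound is supplied. Complexity bounds that avoid Lipschitz constants are known for explicitly given problems. Nesterov \cite{Nest} treats structured homogeneous problems in relative scale, and Slot, Steurer and Wiedmer \cite{SSW} minimize convex polynomials in time polynomial in their encoding length and $\log(1/\epsilon)$.

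\subsection{Contribution of this paper}
We make three contributions.

Firstly, we give a deterministic method, the projective level (PL) method. For every convex $f$ and every $u$, it finds a point of value at most $f(u)+\epsilon$ within $\cO(r\log(r\alpha(u))+r\log\log\kappa)$ calls. It stops within
\begin{equation}\label{mainbound}
\cO\big(r\log(r\bar\alpha)+r\log\log\kappa\big)
\end{equation}
calls, at which time the minimum of $m$ over the whole space certifies the output (Theorem~\ref{thmPL}). This provides the termination guarantee missing from \cite{CLOZ} whenever the solution set is a nonempty compact set plus a subspace. To our knowledge it is also the first bound for general black-box CP in which the conditioning enters only through a double logarithm.

Secondly, we bound $\bar\alpha$ for several classes of functions (Section~\ref{secClasses}). Up to the additive term $\cO(r\log r+r\log\log\kappa)$, the PL method attains \eqref{classical} in all norms at once. For least squares and total variation problems, which are the test problems of \cite{CLOZ}, one has $\bar\alpha=\cO(1+f(\bar x)/\epsilon)$. For convex polynomials the dependence on $\kappa$ disappears altogether.

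Thirdly, we prove lower bounds for deterministic methods (Theorems~\ref{thmStop} and~\ref{thmLower}). They show that the complexity is $\Theta(n\log(n\bar\alpha))$ for all $\bar\alpha\ge5$ and all $\kappa$ between $n^3$ and $2^{{\rm poly}(n\bar\alpha)}$. The term $n\log n$ is the price of not knowing the geometry, since $\cO(n\log\bar\alpha)$ calls suffice when $S$ and $\bar\alpha$ are given. The term $n\log\log\kappa$ is necessary up to a factor $\log n$. We also show that termination cannot be guaranteed if one assumes only that a minimizer exists.

Several ingredients come from earlier work. The set $S$ is a Macbeath region of a level set, and $\alpha$ is related to the symmetry measure studied in \cite{BF}. Our coordinates adapt the triangular construction of Betke and Henk \cite{BH}, combined with unbounded search \cite{BY}. Projective transformations go back to Karmarkar \cite{Karm}, and homogenization is used to dispense with a known radius in \cite{FV}. The idea of reserving coordinates for undiscovered directions is taken from \cite{Gladin}. Our first lower bound is a homogeneous version of the construction in \cite{NY}. The second exploits the gap between inner and outer approximations found in \cite{BaFu}, and borrows the freezing rule of \cite{LM}.

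\subsection{Organization of the paper}
Section~\ref{secFrame} maps \eqref{prob} to a problem on a simplex. Section~\ref{secPL} presents the PL method, its analysis, its consequences and its extension to constraints. Section~\ref{secLower} contains the lower bounds, and Section~\ref{secEnd} lists what remains open.

\section{Mapping an unconstrained CP problem to a simplex}\label{secFrame}
From now on we translate the problem so that $\bar x=0$. We begin with the elementary facts quoted above.

\begin{lemma}\label{lemBasic}
The following statements hold.
\begin{enumerate}[a)]
\item $|\cdot|_S$ is a norm on $L$, so \eqref{defkappa} holds for some $\kappa$.
\item $f(0)-f(x)\le\epsilon|x|_S$ for all $x$. In particular $f(0)-f^*\le\epsilon\bar\alpha$.
\item If $f(u)\le f(0)+\epsilon$, then \eqref{reflect} holds.
\item $\bar\alpha<\infty$ if and only if the solution set of \eqref{prob} is the sum of a nonempty compact set and a subspace.
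\end{enumerate}
\end{lemma}

\begin{proof}
The set $S$ is a closed, convex, symmetric neighborhood of $0$. If $0\ne v\in L$, then some subgradient is not orthogonal to $v$, so $f$ is unbounded above on the line $\R v$. This proves a). Part b) follows from $|\ip{f'(0)}{v}|\le\epsilon$ for $v\in S$. For c), convexity gives $f(u/\lambda)\le f(0)+\epsilon$ and $f(-u/\lambda)\le f(0)+(f(-u)-f(0))/\lambda$ for every $\lambda\ge1$.

For d), note that $f$ and $|\cdot|_S$ are invariant under translations in $L^\perp$. By a), $\bar\alpha$ is finite if and only if the restriction of $f$ to $L$ has bounded level sets. This is equivalent to its set of minimizers being nonempty and compact, in which case the solution set is that set plus $L^\perp$. Conversely, if the solution set is a nonempty compact set plus a subspace $V$, then $V\subseteq L^\perp$, and the projection of the solution set onto $L$ is compact.
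\end{proof}

The method learns a system of coordinates, which we call a \emph{frame}. It is a list of pairs of vectors $(a_1,w_1),\dots,(a_k,w_k)$, initially empty, and it grows by the following procedure.

\begin{procedure}[H]
\caption{\label{procFrame}Extension of the frame by a subgradient $g\notin\Span\{a_1,\dots,a_k\}$}
\begin{enumerate}[1:]
\item Project $g$ onto the orthogonal complement of $\Span\{a_1,\dots,a_k\}$, and normalize the result to a unit vector $v$.
\item Find the largest integer $j$ with $2^jv\in S$, by testing $j=0,\pm1,\pm2,\pm4,\dots$ until it is bracketed and then bisecting. Each test takes two oracle calls.
\item Choose $w\in\{2^jv,-2^jv\}$ with $f(2w)>f(0)+\epsilon$. Set
\[
w_{k+1}=w,\qquad a_{k+1}=\frac{f'(2w)}{\ip{f'(2w)}{2w}},
\]
and increase $k$ by one.
\end{enumerate}
\end{procedure}

\begin{lemma}\label{lemFrame}
Procedure~\ref{procFrame} is well defined and makes $\cO(\log\log\kappa)$ oracle calls. Every frame satisfies the following.
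\begin{enumerate}[a)]
\item $w_i\in S$, $\ip{a_i}{w_i}=1/2$, and $\ip{a_j}{w_i}=0$ for $j<i$. Hence $a_1,\dots,a_k$ are linearly independent and $k\le r$.
\item If $m(x)\le f(0)+\epsilon$, then $\ip{a_i}{x}\le1$. Hence $|\ip{a_i}{x}|\le|x|_S$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $g$ and the $a_i$ lie in $L$, so does $v$. By \eqref{defkappa}, the integer $j$ exists and $|j|\le1+\log\kappa$, which gives the bound on the number of calls. The point $2w$ is queried during the search. If $m(x)\le f(0)+\epsilon$, then $h(2w,x)<f(2w)$, that is, $\ip{f'(2w)}{x}<\ip{f'(2w)}{2w}$. Taking $x=0$ shows that the denominator in Step 3 is positive, and the first claim of b) follows. The second follows because $m\le f\le f(0)+\epsilon$ on the symmetric set $S$. Part a) holds by construction.
\end{proof}

By Lemma~\ref{lemFrame}~b), the numbers $1-\ip{a_i}{x}$ are nonnegative at every point that might improve on $f(0)$. These points thus lie in an orthant, and an orthant is the projective image of a simplex. Fix an integer $q\ge\max\{k,1\}$ and let
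\[
\Sigma_q:=\{c=(c_0,\dots,c_q)\ge0: c_0+\dots+c_q=1\}.
\]
We say that $c\in\Sigma_q$ \emph{represents} $x\in\R^n$ if
\[
c_0>0\quad\text{and}\quad c_i=c_0(1-\ip{a_i}{x}),\quad i=1,\dots,k.
\]
The coordinates $c_{k+1},\dots,c_q$ are reserved for later extensions of the frame. By Lemma~\ref{lemFrame}~a), every $c\in\Sigma_q$ with $c_0>0$ represents exactly one point of $\Span\{w_1,\dots,w_k\}$, which we denote by $x(c)$. If $c$ represents $x$, then $c_0+\dots+c_k=c_0\ell(x)$, where
\begin{equation}\label{ell}
\ell(x):=1+\sum_{i=1}^k(1-\ip{a_i}{x})\le(q+1)(1+|x|_S).
\end{equation}
Every $z$ with $m(z)\le f(0)+\epsilon$ is represented by
\begin{equation}\label{zhat}
\hat z:=\frac1{\ell(z)}\big(1,\,1-\ip{a_1}{z},\dots,1-\ip{a_k}{z},\,0,\dots,0\big)\in\Sigma_q.
\end{equation}
Finally, an affine function $\psi(x)=\beta_0+\sum_{i=1}^k\beta_i\ip{a_i}{x}$ is lifted to the linear form $\psi^\sharp(c):=\beta_0c_0+\sum_{i=1}^k\beta_i(c_0-c_i)$. This form does not change when the frame is extended, and
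\begin{equation}\label{lift}
\psi^\sharp(c)=c_0\psi(x)\quad\text{whenever $c$ represents $x$}.
\end{equation}

The next lemma shows that $S$ occupies a fraction of the simplex that does not depend on $f$. This is the step that removes the conditioning.

\begin{lemma}\label{lemVol}
Let $U$ be the set of points of $\Sigma_q$ that represent some point of $W:=\conv\{0,\pm w_1,\dots,\pm w_k\}\subseteq S$. Then $\vol(U)\ge(2q+1)^{-(q+1)}\vol(\Sigma_q)$, where $\vol$ is the $q$-dimensional volume.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. A uniform point $c$ of $\Sigma_q$ is proportional to a vector of independent standard exponential variables. Hence $y:=(c_1/c_0,\dots,c_k/c_0)$ has the density
\[
\int_0^\infty\lambda^ke^{-\lambda(1+y_1+\dots+y_k)}\,d\lambda=k!\,(1+y_1+\dots+y_k)^{-(k+1)}
\]
on $\R^k_+$. By Lemma~\ref{lemFrame}, the image of $W$ under $x\mapsto(1-\ip{a_i}{x})_{i\le k}$ lies in $[0,2]^k$ and has volume $2^{-k}\cdot2^k/k!=1/k!$. So $y$ falls in this image with probability at least $(2k+1)^{-(k+1)}$.
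\end{proof}

\section{The projective level method}\label{secPL}
This section has three parts. We analyze the method in Subsection~\ref{secBlack}, specialize the result in Subsection~\ref{secClasses}, and add constraints in Subsection~\ref{secCons}.

\subsection{The PL method for black-box problems}\label{secBlack}
In Algorithm~\ref{algPL}, $\ub$ always denotes the least value of $f$ seen so far and $m$ the current model \eqref{model}. Both are updated after every oracle call, including the calls made by Procedure~\ref{procFrame}.

\begin{algorithm}[H]
\caption{\label{algPL}The projective level (PL) method}
\begin{enumerate}[1:]
\setcounter{enumi}{-1}
\item Call the oracle at $0$. Set $k=0$, $q=1$ and $P=\Sigma_1$.
\item Set $\lb=\inf_{x\in\R^n}m(x)$. If $\ub-\lb\le\epsilon$, {\bf terminate} and output $\lb$ and the best point found.
\item Let $c$ be the center of gravity of $P$. Call the oracle at $x=x(c)$, and then set the level $l=\ub-\epsilon/2$.
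\item If $f'(x)\in\Span\{a_1,\dots,a_k\}$, go to Step 4. Otherwise run Procedure~\ref{procFrame} with $g=f'(x)$. If now $k>q$, double $q$ and reset $P=\Sigma_q$. Go to Step 1.
\item Set $\phi=(h(x,\cdot)-l)^\sharp$, replace $P$ by $\{c'\in P:\phi(c')\le\phi(c)\}$, and go to Step 1.
\end{enumerate}
\end{algorithm}

The polytope $P$ always has positive volume, so $c_0>0$ and Step 2 is well defined. Since $\lb\le f^*$, the output is always an $\epsilon$-solution. By linear programming duality, a convex combination of at most $r+1$ of the functions $h(z,\cdot)$ is then identically equal to $\lb$, which is a certificate that anyone can check. The test in Step 1 is the classical one. What has to be proved is that it succeeds, since $\lb$ can equal $-\infty$ even when $\ub=f^*$.

We use two classical facts about a $q$-dimensional convex body $P$ with center of gravity $c$.
\begin{enumerate}[(i)]
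\item A half-space whose boundary passes through $c$ contains at most the fraction $1-1/e$ of the volume of $P$ \cite{Grun}.
\item If $\sigma$ is affine and nonnegative on $P$, then $\sigma(c)\ge\max_P\sigma/(q+1)$. This is the Minkowski--Radon inequality \cite{BoFe}.
\end{enumerate}
A \emph{phase} is a maximal sequence of iterations with the same $q$. For the next two results, fix a moment at which the test in Step 1 fails. Let $T$ be the number of executions of Step 4 so far in the current phase, and let $c^t,x_t,l_t,\phi_t$, $1\le t\le T$, be their data. The frame, $m$, $P$ and $\ub$ are those of the fixed moment.

\begin{lemma}\label{lemCut}
Let $z$ be any point with $m(z)<\ub-\epsilon$, and let $H:=f(0)-\ub+2\epsilon$.
\begin{enumerate}[a)]
\item For all $t$ we have $\phi_t(c^t)=c_0^t(f(x_t)-l_t)>0$ and $\phi_t(\hat z)\le-\epsilon/(2\ell(z))$. In particular $\hat z\in P$.
\item If $\delta>0$ and $\phi_t(\hat z)\le\phi_t(c^t)-\delta$ for all $t$, then
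\[
T\le3q\ln(1+H/\delta)+3(q+1)\ln(2q+1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $f(x_t)\ge l_t+\epsilon/2$ and $l_t\ge\ub-\epsilon/2$. Since $m(z)\le f(0)$, the point $\hat z$ is defined, and $h(x_t,z)-l_t\le m(z)-l_t\le-\epsilon/2$. Part a) now follows from \eqref{lift}.

For b), let $c\in U$ represent $y\in S$. By \eqref{lift},
\[
\phi_t(c)=c_0(h(x_t,y)-l_t)\le c_0(f(0)+\epsilon-l_t)\le H.
\]
Put $\theta:=\delta/(H+\delta)$. As $\phi_t(c^t)>0$, we get
\[
\phi_t\big((1-\theta)\hat z+\theta c\big)-\phi_t(c^t)\le-(1-\theta)\delta+\theta H=0.
\]
Therefore $(1-\theta)\hat z+\theta U\subseteq P$. By a), no $\phi_t$ is constant on $\Sigma_q$, so fact (i) applies to every cut. Together with Lemma~\ref{lemVol}, this gives
\[
\theta^q(2q+1)^{-(q+1)}\le\vol(P)/\vol(\Sigma_q)\le(1-1/e)^T\le e^{-T/3},
\]
and b) follows.
\end{proof}

\begin{proposition}\label{propPhase}
The following bounds hold.
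\begin{enumerate}[a)]
\item If $\ub>f(u)+\epsilon$, then $T=\cO(q\log(q\alpha(u)))$.
\item If $\bar\alpha<\infty$, then $T=\cO(q\log(q\bar\alpha))$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a), take $z=u$. By Lemma~\ref{lemCut}~a) and \eqref{ell}, we may use $\delta=\epsilon/[2(q+1)(1+\alpha(u))]$ in Lemma~\ref{lemCut}~b). Lemma~\ref{lemBasic}~b) gives $H\le\epsilon(\alpha(u)+2)$, and a) follows.

For b), a point $z$ with $m(z)<\ub-\epsilon$ exists because the test fails. It may be arbitrarily far away, so we use only $\phi_t(\hat z)<0$ and obtain the margin from the other side. We claim that
\begin{equation}\label{margin}
\phi_t(c^t)\ge\delta:=\frac{\epsilon}{12(q+1)^2\bar\alpha^2},\qquad t=1,\dots,T.
\end{equation}
Since $H\le\epsilon(\bar\alpha+2)$, part b) follows from \eqref{margin} and Lemma~\ref{lemCut}~b).

To prove \eqref{margin}, consider the failed test just before $c^t$ was computed, and let $k'$ be the size of the frame at that time. By Lemma~\ref{lemCut}~a), applied at that moment, the polytope then contained a point of the form \eqref{zhat}. At this point the nonnegative function $c\mapsto c_0+\dots+c_{k'}$ equals $1$. Fact (ii) gives $c^t_0+\dots+c^t_{k'}\ge1/(q+1)$, and so, by \eqref{ell},
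\begin{equation}\label{czero}
c_0^t\ge\frac1{(q+1)^2(1+|x_t|_S)}.
\end{equation}

Next put $G:=(f(x_t)-l_t)/\epsilon\ge1/2$ and $Z:=G+\bar\alpha$. Since $l_t\le f(0)\le f^*+\epsilon\bar\alpha$, we have $f(x_t)\le f^*+\epsilon Z$. Choose $u$ with $f(u)\le f^*+\epsilon/2$. By convexity, $u+(x_t-u)/(2Z)$ is an $\epsilon$-solution, and so is $u$. Both have seminorm at most $\bar\alpha$, whence $|x_t-u|_S\le4\bar\alpha Z$. Using $\bar\alpha\ge2$ and $G\ge1/2$, we obtain
\[
1+|x_t|_S\le1+\bar\alpha+4\bar\alpha G+4\bar\alpha^2\le12\bar\alpha^2G.
\]
Substituting this into \eqref{czero} and recalling that $\phi_t(c^t)=c_0^t\epsilon G$ proves \eqref{margin}.
\end{proof}

We can now state the main upper bound. If $r=0$, then $f$ is constant and the method stops after one call, so we assume $r\ge1$.

\begin{theorem}\label{thmPL}
For every convex $f:\R^n\to\R$, every choice of subgradients by the oracle and every $\epsilon>0$, the PL method has the following properties.
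\begin{enumerate}[a)]
\item For every $u\in\R^n$, it reaches $\ub\le f(u)+\epsilon$ within
\[
\cO\big(r\log(r\alpha(u))+r\log\log\kappa\big)
\]
oracle calls.
\item If $\bar\alpha<\infty$, it terminates with $\lb\le f^*\le\ub\le\lb+\epsilon$ within
\[
\cO\big(r\log(r\bar\alpha)+r\log\log\kappa\big)
\]
oracle calls.
\end{enumerate}
In both bounds, the second term accounts only for Procedure~\ref{procFrame}, which is run at most $r$ times.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemFrame}, at most $r$ iterations run Procedure~\ref{procFrame}, and each of them makes $\cO(\log\log\kappa)$ calls. Every other iteration makes one call and executes Step 4. The values taken by $q$ are powers of two not exceeding $2r$, so their sum is at most $4r$.

For a), note that the test in Step 1 fails as long as $\ub>f(u)+\epsilon$. By Proposition~\ref{propPhase}~a), each phase contains $\cO(q\log(q\alpha(u)))$ iterations that start in this situation and execute Step 4. Summing over the phases proves a). Part b) follows in the same way from Proposition~\ref{propPhase}~b).
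\end{proof}

The proofs remain valid if further oracle calls update $\ub$ and $m$. One may therefore alternate the calls of the PL method with those of the unconstrained method of \cite{CLOZ}. At the cost of a factor two, the combination keeps the dimension-free rates of \cite{CLOZ} for $\ub-f^*$ and acquires both guarantees of Theorem~\ref{thmPL}.

\subsection{The PL method for some problem classes}\label{secClasses}
In the first corollary, the method is not told which case applies.

\begin{corollary}\label{corClasses}
The parameters in Theorem~\ref{thmPL} satisfy the following bounds.
\begin{enumerate}[a)]
\item Let $\nu$ be any norm, let $x^*$ be a minimizer with $\nu(x^*)\le D$, and suppose that $f(x)-f^*\le M\nu(x-x^*)^{1+\rho}$ whenever $\nu(x)\le D$, where $\rho\in[0,1]$. Then $\alpha(x^*)\le2+M(2D)^{1+\rho}/\epsilon$. If $\nu(u)\le D$ for all $\epsilon$-solutions $u$, then $\bar\alpha$ obeys the same bound.
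\item Let $f(x)=\sum_i\nu_i(A_ix-b_i)^{p_i}$ be a finite sum, with arbitrary seminorms $\nu_i$, matrices $A_i$, vectors $b_i$, and $1\le p_i\le p$. Then $\bar\alpha\le3^p(1+f(0)/\epsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both parts follow from \eqref{reflect}. In a), $\nu(u)\le D$ implies $f(-u)-f(0)\le M(2D)^{1+\rho}$. In b), we have $\nu_i(-A_iu-b_i)\le2\nu_i(b_i)+\nu_i(A_iu-b_i)$. Convexity of the powers gives $f(-u)\le3^p(\frac23f(0)+\frac13f(u))$, which is at most $3^p(f(0)+\epsilon)$ for every $\epsilon$-solution $u$.
\end{proof}

Part b) with $p=2$ includes $\frac12\|Ax-b\|^2+\lambda\|x\|_{TV}$, and $A$ may have a kernel. The data then affect the bound only through $r$, $f(0)$ and $\log\log\kappa$. For polynomials the last of these can be removed.

\begin{corollary}\label{corPoly}
Let $f$ be a convex polynomial that is bounded below, and let an upper bound $p$ on its degree be known. Put $\Delta:=\max\{f(0)-f^*,\epsilon\}$. Then an $\epsilon$-solution and a certificate for it can be computed with
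\[
\cO\big(rp+r\log(r\Delta/\epsilon)\big)
\]
oracle calls.
\end{corollary}

\begin{proof}
Let $u$ be an $\epsilon$-solution. The polynomial $\varphi(\lambda):=f(\lambda u)-f^*$ takes values in $[0,\Delta]$ on $[0,1]$. Markov's inequality \cite{BE} states that $\max_{[0,1]}|\psi'|\le2p^2\max_{[0,1]}|\psi|$ for every polynomial $\psi$ of degree at most $p$. Applying it repeatedly gives $|\varphi^{(j)}(0)|\le(2p^2)^j\Delta$. For $\lambda=\epsilon/(4p^2\Delta)$, Taylor's formula then yields
\[
\varphi(\pm\lambda)-\varphi(0)\le\Delta\big(e^{2p^2\lambda}-1\big)\le\epsilon.
\]
Hence $\bar\alpha\le4p^2\Delta/\epsilon$. In Procedure~\ref{procFrame}, $p+1$ values determine $f$ on the line $\R v$, and so determine $j$ and $w$. One more call gives $f'(2w)$. Theorem~\ref{thmPL}~b) therefore holds with $p+2$ in place of $\log\log\kappa$.
\end{proof}

For comparison, a polynomial of degree $p$ has $\binom{n+p}{p}$ coefficients, and one call reveals only $n+1$ linear equations on them.

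\subsection{Extending the PL method to constrained problems}\label{secCons}
Suppose that $f$ is minimized over a closed convex set $X$, possibly unbounded, with $0$ in its interior. At $x\notin X$ the oracle returns a vector $g\ne0$ with $\ip{g}{x'-x}\le0$ for all $x'\in X$. Put $f=+\infty$ outside $X$ in \eqref{prob}, \eqref{defS} and \eqref{defalpha}, and include the possible vectors $g$ in the span $L$. In the method, use $g$ in place of $f'(x)$, set $m=+\infty$ wherever one of the returned inequalities fails, and take $\phi=(\ip{g}{\cdot-x})^\sharp$ in Step 4 when $x\notin X$.

Theorem~\ref{thmPL} holds for this version as well. In Lemma~\ref{lemFrame}, the denominator $\ip{g}{2w}$ is positive because $0$ is interior to $X$, and b) follows from the returned inequality. In Lemma~\ref{lemCut}, a form $\phi_t$ with $x_t\notin X$ is nonzero, vanishes at $c^t$, and is nonpositive at $\hat z$ and on $U$. So its cut keeps $\hat z$ and $(1-\theta)\hat z+\theta U$ without any margin, and fact (i) applies to it. The estimates for feasible $x_t$ are unchanged. For example, if $f$ is linear and $X=-X$ is a convex body, then $\bar\alpha\le2+|f^*|/\epsilon$, whatever the shape of $X$.

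\section{Lower complexity bounds}\label{secLower}
Scaling $f$, we take $\epsilon=1$. Let $\cF(n,\alpha,\kappa)$ be the class of convex functions $f:\R^n\to\R$ that satisfy $\bar\alpha\le\alpha$ and \eqref{defkappa}. Let $\cN(n,\alpha,\kappa)$ be the least $N$ such that some deterministic method queries an $\epsilon$-solution within $N$ calls, for every function in this class and every oracle for it. The method may know $\alpha$ and $\kappa$, and it need not certify anything. We may assume that it never repeats a query.

Throughout, $n\ge2$, $d:=n-1$, and points are written as $x=(y,t)\in\R^d\times\R$. We answer the $s$-th query $x_s=(y_s,t_s)$ with the value and a subgradient of a convex function $F_s$ built so far. This answer is valid for every convex $F\ge F_s$ with $F(x_s)=F_s(x_s)$.

\subsection{The dependence on $\alpha$ and the limits of termination}
\begin{proposition}\label{propAlpha}
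Let $K\ge1$. The first $Kd$ queries of any deterministic method can be answered so that the answers are valid for two functions $F^0,F^1\in\cF(n,12\cdot64^K,n^3)$ with the following properties. The starting point is the only minimizer of $F^0$, and none of the queries is an $\epsilon$-solution for $F^1$.
\end{proposition}

\begin{proof}
Let $\rho_k:=8^{-k}$. We use the convex pieces
\[
\varphi_{j,k}(y,t):=\rho_k\big(|y^j-c_{j,k}t|-\rho_kt\big),\qquad c_{j,0}=0,\quad c_{j,k+1}=c_{j,k}\pm\rho_k/2,
\]
where $y^j$ is the $j$-th coordinate of $y$. The intervals $[c_{j,k}-\rho_k,c_{j,k}+\rho_k]$ are nested in $k$. Initially the pieces $\varphi_{1,0},\dots,\varphi_{d,0}$ are present. Round $k=0,1,\dots$ consists of $d$ queries, each of which creates one piece of level $k+1$.

Given a query $(y,t)$ in round $k$, put $D_i:=|y^i-c_{i,k}t|$ and $\tau:=\rho_k|t|$. Among the indices that have no piece of level $k+1$ yet, take $j$ with the largest $D_j$. Create $\varphi_{j,k+1}$, choosing the sign so that $|y^j-c_{j,k+1}t|=D_j+\tau/2$. Answer with the maximum of the pieces now present, and let $\Phi$ be its value at the query.

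We check that no later piece exceeds $\Phi$ at this query. For pieces of level $k+1$ this follows from the choice of $j$. The new piece gives
\begin{equation}\label{Phi}
\Phi\ge\rho_{k+1}(D_j+3\tau/8)\ge64^{-(k+1)}|t|.
\end{equation}
Moreover, $\Phi\ge\rho_{k+1}(D_i-5\tau/8)$ for every $i$. This follows from $\varphi_{i,k+1}$ if that piece is present, and from \eqref{Phi} otherwise. Hence $\rho_{k+1}\tau\le8\Phi/3$ and $\rho_{k+1}D_i\le8\Phi/3$. By the nesting of the intervals, a piece with index $i$ and level at least $k+2$ has value at most $\rho_{k+2}(D_i+\tau)\le\Phi$, as required.

After $K$ rounds let $F$ be the maximum of all pieces, put $\delta:=64^{-K}$, and define
\[
F^0:=\max\{F,\delta t\},\qquad F^1:=\max\{F,\delta t-4\}.
\]
By \eqref{Phi}, all answers are nonnegative and valid for both functions. The pieces of level $0$ give $F\ge\|y\|_\infty-t$, so $F^0$ is positive except at the origin. At $v:=(c_{1,K},\dots,c_{d,K},1)$ every piece is at most $-\delta$. Thus $F^1(2v/\delta)\le-2$, and no query is an $\epsilon$-solution for $F^1$.

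Both functions vanish at $0$ and lie between $\|y\|_\infty-t$ and $2\|x\|_\infty$. So $\|x\|_\infty\le|x|_S\le2\|x\|_\infty$, and \eqref{defkappa} holds with $\kappa=n^3$. A point of value at most $1$ has $-1\le t\le5/\delta$ and $\|y\|_\infty\le t+1$. Hence $\bar\alpha\le12/\delta$.
\end{proof}

Call a method \emph{correct} if, whenever it stops on a convex function that has a minimizer, its output is an $\epsilon$-solution. We count the output as a last query.

\begin{theorem}\label{thmStop}
For every correct deterministic method in dimension $n\ge2$, the following statements hold.
\begin{enumerate}[a)]
\item For every $K\ge1$, the method makes more than $K(n-1)$ calls on some function in $\cF(n,12\cdot64^K,n^3)$ whose only minimizer is the starting point.
\item There is a Lipschitz convex function, minimized at the starting point, on which the method never stops.
\end{enumerate}
\end{theorem}

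\begin{proof}
The answers in Proposition~\ref{propAlpha} do not depend on $K$, so we can continue them indefinitely. If the method stopped, we could complete the current round with arbitrary new queries, and $F^1$ would contradict correctness. So the method never stops, and $F^0$ proves a). The supremum of all the pieces is convex, is $2$-Lipschitz in $\|\cdot\|_\infty$, and agrees with all answers. It vanishes at $0$, and it is nonnegative because $\varphi_{j,k}\to0$ pointwise as $k\to\infty$. This proves b).
\end{proof}

\subsection{The cost of an unknown geometry}
The remaining constructions have bounded $\bar\alpha$, by the following observation.

\begin{lemma}\label{lemEven}
Let $E:\R^n\to\R$ be convex and even, with $E(c,1)\le0$ for some $c\in\R^d$. Then $F:=\max\{4|t-1|,E\}$ has minimum value $0$, $S=\{x:|t|\le1/4,\ E(x)\le5\}$, and $\bar\alpha\le5$.
\end{lemma}

\begin{proof}
We have $F(c,1)=0$ and $E(0)\le0$, so $F(0)=4$. This gives the formula for $S$. If $F(u)\le1$, then the last coordinate of $u$ lies in $[3/4,5/4]$ and $E(u/5)\le1$. Hence $u/5\in S$.
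\end{proof}

If $S$ were known, the center of gravity method on $5S$ would solve such a problem in $\cO(n)$ calls. The reason that more are needed is that a nearly linear number of points of the unit ball all lie in a very thin slab of random orientation. The oracle can therefore shrink the level set $\Omega(\log n)$ times without contradicting its earlier answers.

\begin{proposition}\label{propLog}
For all sufficiently large $n$, we have $\cN(n,5,n^3)=\Omega(n\log n)$.
\end{proposition}

\begin{proof}
Put $b:=\lfloor d/10\rfloor$, $J:=\lfloor(\log d)/40\rfloor$ and $N:=Jb$. We split the first $N$ queries into rounds $j=1,\dots,J$ of $b$ queries each. Let $\rho_j:=32^{-j}\ge d^{-1/8}$. For a query $s$ of round $j$ let
\[
\Lambda_s:=1+\frac{s}{2N}+\frac{j}{2J}\le2,\qquad\Lambda_s':=\Lambda_s-\frac1{2N}\ge1.
\]

\emph{The construction.} We maintain centers $c_0=0,c_1,\dots$ in $\R^d$. Each query is either \emph{kept} or \emph{cut}, and a kept query $i$ comes with a vector $v_i$ of norm at most $1$. Consider query $s$ in round $j$, and write $c=c_{s-1}$, $\rho=\rho_j$. The \emph{generators} are the points $\pm(c_i,1)/4$ for $0\le i<s$ and $\pm(v_i,0)$ for kept $i<s$. Let $C_s$ be the convex hull of the generators and of the disk $\{(v,0):\|v\|\le\rho\}$. It is a symmetric convex body. Let $\gamma_s:=\min\{\gamma\ge0:x_s\in\gamma C_s\}$.

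If $\gamma_s\le\Lambda_s$, we keep the query and set $c_s=c$. We choose $v_s$ with $\|v_s\|\le\rho$ such that $x_s/\Lambda_s$ lies in the convex hull of $(v_s,0)$ and the generators.

If $\gamma_s>\Lambda_s$, we cut the query. Take a linear form $\psi$ with $|\psi|\le1$ on $C_s$ and $\psi(x_s)=\gamma_s$. Write it as $\psi(y,t)=\ip{g}{y-tc}+\omega t$, so that $\|g\|\le1/\rho$ and $|\omega|\le4$. With a unit vector $e_s\perp g$ specified below, set
\[
c_s:=c-\rho\omega e_s,\qquad g_s:=g+e_s/\rho,
\]
\begin{equation}\label{psis}
\psi_s(y,t):=\ip{g_s}{y-tc_s}=\psi(y,t)+\ip{e_s}{y-tc}/\rho.
\end{equation}
Note that $\|g_s\|\le2/\rho$ and $\|c_s-c\|\le4\rho\le1/8$.

In both cases we answer with $F_s:=\max\{4|t-1|,E_s\}$, where
\[
E_s(x):=\max\Big\{\|y\|-N,\ \max_{i\le s,\ i\text{ cut}}\eta_i\big(|\psi_i(x)|-\Lambda_i'\big)\Big\},\qquad\eta_i:=(8dN^2)^{N+1-i}.
\]

\emph{The choice of $e_s$.} A cut query $i$ of an earlier round $j-k_i$ has \emph{age} $k_i\ge1$, and $\|g_i\|\le2\cdot32^{-k_i}/\rho$. Let $\xi_i$ be the inner product of $g_i$ with the displacement of the center since the start of the current round. Call $i$ \emph{frozen} if $|\xi_i|\ge2^{-k_i-1}$. Let $\Psi:=\sum_i4^{k_i}\xi_i^2$, the sum being over the cuts of earlier rounds. We will ensure that each cut increases $\Psi$ by at most $1/8$. As $\Psi=0$ at the start of the round, at most $4\Psi\le b$ cuts are frozen at any time.

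Let $V\subseteq\R^d$ be the orthogonal complement of the following five groups of vectors:
\begin{enumerate}[1)]
\item $g$, and $g_i$ for the earlier cuts $i$ of the current round;
\item $e_i$ for the earlier cuts $i$ of the current round;
\item $y_i-t_ic$ for all queries $i\le s$ of the current round;
\item $g_i$ for the frozen cuts $i$;
\item $c_i-c$ for the multiples $i$ of $\lceil\sqrt d\rceil$ with $0\le i<s$.
\end{enumerate}
For large $d$ each group has at most $b$ members, so $\dim V\ge d/2$. We claim that some unit vector $e\in V$ satisfies
\begin{equation}\label{cond1}
16\rho^2\sum_i4^{k_i}\ip{g_i}{e}^2\le\frac18,
\end{equation}
\begin{equation}\label{cond2}
|\ip{e}{y-tc}|\le\frac{\rho}{4J}\quad\text{for every generator }(y,t).
\end{equation}
Draw $e$ uniformly from the unit sphere of $V$. The expectation of the left side of \eqref{cond1} is at most $128(b/d)\sum_{k\ge1}256^{-k}<1/16$. So \eqref{cond1} holds with probability at least $1/2$.

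For \eqref{cond2}, let $i'$ be the largest multiple of $\lceil\sqrt d\rceil$ not exceeding $i$. By group 5, $\ip{e}{c_i-c}=\ip{e}{c_i-c_{i'}}$. The vector $c_i-c_{i'}$ is a sum of at most $\sqrt d$ steps of length at most $1/8$. These steps come from at most two rounds, and steps of the same round are orthogonal by group 2. Hence $\|c_i-c_{i'}\|\le d^{1/4}$. Thus \eqref{cond2} concerns the inner products of $e$ with at most $2N$ fixed vectors of norm at most $d^{1/4}$. By the bound $\Pr\{|\ip{e}{z}|>\beta\|z\|\}\le2\exp(-\beta^2\dim V/2)$ for spherical caps \cite{Ball}, it fails with probability at most
\[
4N\exp\big(-d^{1/4}/(64J^2)\big),
\]
which is less than $1/2$ for large $d$. This proves the claim.

Both conditions are even in $e$. We take $e_s=\pm e$ with the sign for which the term of the change of $\Psi$ that is linear in $e_s$ is nonpositive. By \eqref{cond1}, $\Psi$ then increases by at most $1/8$, as required.

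\emph{The last center is optimal.} Let $i$ be a cut query. During the rest of its own round, the center moves orthogonally to $g_i$. In the round in which $i$ has age $k$, one step changes $\xi_i$ by at most $8\cdot32^{-k}\le2^{-k-1}$, and $\xi_i$ stays constant once $i$ is frozen. So $|\xi_i|\le2^{-k}$ at the end of that round. Therefore
\[
|\psi_i(c_N,1)|=|\ip{g_i}{c_N-c_i}|\le\sum_{k\ge1}2^{-k}\le\Lambda_i'.
\]
Also $\|c_N\|\le N$. Hence $E_N(c_N,1)\le0$, and Lemma~\ref{lemEven} applies to $F_N$.

\emph{The answers are valid for $F_N$.} Let $i$ be a kept query and let $s>i$ be cut, with $\psi$, $c$, $\rho$ as at step $s$. The point $x_i/\Lambda_i$ lies in the convex hull of the generators at step $s$, so $|\psi(x_i)|\le\Lambda_i$. If $i$ and $s$ belong to the same round, then \eqref{psis} and group 3 give $|\psi_s(x_i)|\le\Lambda_i\le\Lambda_s'$. Otherwise \eqref{psis} and \eqref{cond2} give $|\psi_s(x_i)|\le\Lambda_i+1/(2J)\le\Lambda_s'$. So all later pieces are nonpositive at $x_i$, and $F_N(x_i)=F_i(x_i)$. Moreover $|t_i|\le\Lambda_i/4\le1/2$, so this value is at least $2$.

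Now let $i$ be a cut query. By group 3, $\psi_i(x_i)=\gamma_i>\Lambda_i$, and so
\[
F_i(x_i)\ge\eta_i(\gamma_i-\Lambda_i')\ge\frac{\eta_i\gamma_i}{4N}\ge2.
\]
For a cut $s>i$ we have $\|g_s\|\le2d$, and $\|y-tc_s\|\le N$ on $C_i$. Hence the $s$-th piece at $x_i$ is at most $2dN\eta_s\gamma_i\le\eta_i\gamma_i/(4N)$. Again $F_N(x_i)=F_i(x_i)$.

Thus none of the $N$ queries is an $\epsilon$-solution for $F_N$. By Lemma~\ref{lemEven}, $\bar\alpha\le5$, and $S$ lies between the Euclidean balls of radii $1/(4dN)$ and $N+6$. So $F_N\in\cF(n,5,n^3)$ for large $n$, and $\cN(n,5,n^3)>N=\Omega(n\log n)$.
\end{proof}

\subsection{The dependence on $\kappa$}
\begin{proposition}\label{propKappa}
For every real $\lambda\ge4n$,
\[
\cN(n,5,2^{\lambda+1})\ge(n-1)\,\frac{\log(\lambda/(4n))}{\log(2n)}.
\]
\end{proposition}

\begin{proof}
Let $N$ be the integer part of the right side. For each coordinate $j\le d$ we maintain an interval $I_j=[c_j-R_j,c_j+R_j]$ and a number $r_j\le R_j$. Initially $c_j=0$, $R_j=1$ and $r_j=2^{-\lambda}$. The intervals will shrink and the $r_j$ will grow. Put $\lambda_j:=\log(R_j/r_j)$ and $\theta_j:=r_j2^{\lambda_j/n}$, and call $j$ \emph{active} if $\lambda_j\ge4n$. For the $s$-th query $(y,t)$ let
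\[
\sigma_j:=\max_{c'\in I_j}|y^j-tc'|=|y^j-tc_j|+|t|R_j.
\]
If $\sigma_j\le\theta_j$ for every active $j$, we keep the query and replace $r_j$ by $\theta_j$ for these $j$. Otherwise we cut it. We take an active $j$ that maximizes $\sigma_j/\theta_j$, move $c_j$ by $\pm R_j/2$ so that $|y^j-tc_j|\ge\sigma_j/2$, and replace $R_j$ by $\theta_j/4$. The new interval lies in the old one, and the new $R_j$ is at least $r_j$. With the new values we create the piece
\[
\eta_s\big(|y^j-tc_j|-R_j\big),\qquad\eta_s:=2^{(\lambda+3)(N+1-s)}.
\]
In both cases we answer with $F_s:=\max\{4|t-1|,E_s\}$, where $E_s$ is the maximum of $\|y\|_\infty-1$ and the pieces created so far.

A kept query decreases $\sum_j\log\lambda_j$ by at most $d\log(n/d)\le2\le\log(2n)$. A cut replaces one $\lambda_j$ by $\lambda_j/n-2\ge\lambda_j/(2n)$, so it also decreases the sum by at most $\log(2n)$. The sum is therefore at least $d\log(4n)$ before each of the first $N$ queries, and some index is active then.

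Later pieces involve only indices that are active now, and their centers lie in the present intervals. At a kept query they are nonpositive, because their half-widths are at least the updated $r_j\ge\sigma_j$. A kept query also has $|t|\le\theta_j/R_j\le1/2$ for an active $j$, so its value is at least $2$. At a cut query the new piece is at least $\eta_s\sigma_j/4\ge2$, since $\sigma_j>\theta_j\ge2^{-\lambda}$. There, a later piece with index $i$ is at most
\[
\eta_{s+1}\sigma_i\le\eta_{s+1}\sigma_j\theta_i/\theta_j\le\eta_{s+1}2^\lambda\sigma_j\le\eta_s\sigma_j/4.
\]
So all answers are valid for $F_N$, and all values are at least $2$.

The final centers $c$ satisfy $E_N(c,1)\le0$. By Lemma~\ref{lemEven}, no query is an $\epsilon$-solution, $\bar\alpha\le5$, and $S$ lies between the Euclidean balls of radii $2^{-\lambda-1}$ and $6\sqrt n\le2^{\lambda+1}$. Hence $\cN(n,5,2^{\lambda+1})\ge N+1$.
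\end{proof}

Combining the three propositions with Theorem~\ref{thmPL} gives the following estimate of the complexity.

\begin{theorem}\label{thmLower}
There are absolute constants $C_1,C_2>0$ such that, for all $n\ge2$, $\alpha\ge5$ and $\kappa\ge n^3$,
\[
C_1n\left(\log(n\alpha)+\frac{\log\log\kappa}{\log n}\right)\le\cN(n,\alpha,\kappa)\le C_2n\big(\log(n\alpha)+\log\log\kappa\big).
\]
The PL method attains the upper bound without knowing $\alpha$ or $\kappa$, and it stops with a certificate within that bound.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thmPL}~b). For the lower bound it suffices to treat the three terms separately, since $\cN$ is nondecreasing in $\alpha$ and $\kappa$. Proposition~\ref{propLog} gives $\Omega(n\log n)$ for large $n$, and $\cN\ge1$ covers the remaining $n$. If $\alpha\ge768$, Proposition~\ref{propAlpha} with $K=\lfloor\log_{64}(\alpha/12)\rfloor$ gives $\Omega(n\log\alpha)$. Otherwise $n\log\alpha=\cO(n)$. Finally put $\lambda:=\log\kappa-1$. If $\lambda\ge(4n)^2$, Proposition~\ref{propKappa} gives $\Omega(n\log\log\kappa/\log n)$. Otherwise this term is $\cO(n)$.
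\end{proof}

\section{Concluding remarks}\label{secEnd}
We have shown that an unconstrained CP problem can be solved, and the answer certified, without any information on distances or Lipschitz constants, provided that the solution set is a nonempty compact set plus a subspace. The cost is governed by an affine invariant, and the choice of coordinates contributes only a double logarithm. The bound is optimal among deterministic methods when $n$ is fixed, and also when $\log\kappa$ is polynomial in $n\alpha$.

Three matters are left open. The two bounds in Theorem~\ref{thmLower} differ by a factor $\log n$ in the term involving $\kappa$. Our lower bounds do not cover randomized methods, which might avoid the term $n\log n$. Finally, we have counted calls to an exact oracle and have not bounded the arithmetic work. The center of gravity enters only through facts (i) and (ii), so approximate centers are natural candidates for an efficient implementation.

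\end{document}
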